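# OPTIMAL HARVESTING WITH A PRICE STEP AND A BROWNIAN AGE PYRAMID

Claude

*Autonomous unpublished manuscript*

We study age-independent harvesting of a separable age-structured population with smooth, time-independent vital rates and crowding losses whose second derivative is positive. The price of an individual jumps at one age $a_*$, and the initial density, which is known to the harvester, has Brownian fluctuations of amplitude $\delta$. Almost surely, whenever this density is positive, the optimal effort is bang-bang with finitely many switchings on every compact time interval preceding the moment $a_*$. Consider a singular arc of the unperturbed problem which precedes this moment and on which the effort stays away from its bounds. The number of switchings on this arc, multiplied by $\delta^2$, converges in probability as $\delta\to0$. The limit is positive and is computed by means of a conformal map.

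**Keywords:** age-structured population, optimal harvesting, singular arc, bang-bang control, number of switchings, Brownian motion

## 1. Introduction

Let $p(a,t)$ be the density of a population with respect to the age $a\in(0,a_\dagger)$ at time $t\in(0,T)$, where $a_\dagger$ and $T$ are finite. We consider the following harvested version of the model of Gurtin and MacCamy (1979):

$$\begin{cases}p_t+p_a+\mu(a)p+\Phi\big(t,P(t)\big)p=-u(t)p,\\[2pt] p(0,t)=\displaystyle\int_0^{a_\dagger}\beta(a)p(a,t)\,\mathrm da,\qquad P(t)=\int_0^{a_\dagger}p(a,t)\,\mathrm da,\\[2pt] p(a,0)=p_0(a).\end{cases}\tag{1}$$

Here $\beta$ and $\mu$ are the vital rates and $\Phi$ accounts for crowding. The effort $u$ ranges over the set $\mathcal U$ of measurable functions with values in $[0,L]$, $0<L<\infty$. If $w(a)$ is the price of an individual of age $a$, the harvest is $\int_0^T\int_0^{a_\dagger}uwp\,\mathrm da\,\mathrm dt$.

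Our hypotheses are:

(H1) $\beta\in C^1([0,a_\dagger])$, $\beta\ge0$, $\beta\not\equiv0$;

(H2) $\mu\in L^1_{\rm loc}([0,a_\dagger))$, $\mu\geq 0$, and $\Pi(a)=\exp(-\int_0^a\mu)$ belongs to $C^2([0,a_\dagger])$, with $\Pi(a_\dagger)=0$;

(H3) $\Phi\in C^2([0,T]\times[0,\infty))$, $\Phi\ge0$, and $\Psi=\partial_P(P\Phi)$ satisfies $\Psi_P>0$ for $P>0$;

(H4) $p_0=\Pi b$, where $b$ is continuous and positive on $[0,a_\dagger]$;

(H5) $w=w_0+w_*\mathbf 1_{(a_*,a_\dagger)}>0$, where $w_0\in C^2([0,a_\dagger])$, $a_*\in(0,a_\dagger)$ and $w_*\ne0$.

Hypothesis (H3) covers logistic crowding, and (H5) describes a market with two grades.

System (1) is separable (Busenberg and Iannelli, 1985; Aniţa, 1998; 2000). Define $B$ by $B(-a)=b(a)$ for $a\in(0,a_\dagger]$ and by the first of the following relations, in which $t\geq 0$ and the kernels are extended by zero:

$$B=(\beta\Pi)*B,\qquad P_0=\Pi*B,\qquad m=(w\Pi)*B.\tag{2}$$

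Then $p(a,t)=y(t)\Pi(a)B(t-a)$ and $P=P_0y$, where

$$y'=-\Phi(t,P_0y)y-uy,\qquad y(0)=1.\tag{3}$$

The harvesting problem becomes

$$\text{(P)}\qquad\text{Maximize }\int_0^Tm(t)u(t)y(t)\,\mathrm dt,\quad u\in\mathcal U.$$

Aniţa (2000) proved that (P) has a solution and approximated it by a fractional step scheme. For $m\in C^1$ and a suitable splitting, the approximating optimal efforts consist of one open season ($u=L$) and one closed season ($u=0$) in each mesh interval. These seasons are created by the scheme. For smooth data, (P) itself usually has singular arcs, on which $0<u<L$ (Clark, 1990).

We ask whether the irregularity of the age pyramid can create finitely many seasons in (P) itself and, if so, how many. We take

$$b=\bar b+\delta W,\tag{4}$$

where $\bar b\in C^1([0,a_\dagger])$ is positive, $\delta>0$, and $W$ is a standard Brownian motion in the age variable. The pyramid is known at time $0$, so (P) is solved separately for each path with $\min b>0$. The fluctuations act through the cohorts that cross the price step, and the last initial cohort does so at time $a_*$.

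We prove that, almost surely, the optimal effort is bang-bang with locally finitely many switchings before that time (Theorem 1). If $T<a_*$, their total number is finite. For small $\delta$, a compact singular arc in $(0,\min\{T,a_*\})$ with effort away from $0$ and $L$ breaks into a number of seasons of order $\delta^{-2}$, and we find the exact constant (Theorem 3).

Bang-bang harvesting with an effort that may depend on age is discussed in (Brokate, 1985; Aniţa *et al.*, 1998). The closest general result is due to Domínguez Corella and Wachsmuth (2023): for a residual set of linear perturbations of the cost, an affine control problem has a unique, bang-bang solution. It gives no information on the number of switchings. For generic smooth time-optimal problems, Boarotto and Sigalotti (2019) bound the order of accumulation of switchings, but singular arcs and accumulation are not excluded.

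Our limit problem is a second-order stochastic boundary value problem of the type studied by Nualart and Pardoux (1991), with a discontinuous nonlinearity. First returns of integrated Brownian motion were computed by McKean (1963) and, under a constant force, by Burkhardt (2008). In our problem the force changes at each zero, and the solution depends on the future of the noise. The reduction to a conformal map in Section 4 is in the spirit of the kernel method (Fayolle *et al.*, 1999).

Section 2 collects the properties of the optimality system. Finiteness of the number of switchings is proved in Section 3. In Section 4 we solve the limit problem, and in Section 5 we use it to count the seasons.

## 2. The Optimality System for (P)

Put $T_*=\min\{T,a_*\}$, $g=w\Pi$, $J=w_*\Pi(a_*)\neq 0$, and

$$\mathcal B_M=\{b\in C([0,a_\dagger]);\ 1/M\le b\le M\}.$$

In Sections 2 and 3, the positive constants $c,C$ are uniform for $b\in\mathcal B_M$. By (2) and (H1), the functions $B,P_0,m$ lie between two such constants, and so does $y$. Moreover, $m$ is Lipschitz continuous.

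For a piecewise $C^1$ kernel $k$ we have $(k*B)'(t)=\int B(t-a)\,\mathrm dk(a)$. Applying this to $g$, to its piecewise derivative $g'$ and to $\beta\Pi$, we get

$$m'(t)=Jb(a_*-t)+(\mathcal Rb)(t),\qquad \mathcal Rb=g(0)B+g'*B,\qquad t\in[0,T_*].\tag{5}$$

The maps $b\mapsto\mathcal Rb$ and $b\mapsto P_0$ are linear and bounded from $C([0,a_\dagger])$ to $C^1([0,T_*])$.

By Pontryagin's principle, an optimal pair satisfies

$$\lambda'=\Psi(t,P)\lambda-Ls^+,\qquad\lambda(T)=0,\qquad s=m-\lambda,\tag{6}$$

$$u=L\ \text{ a.e. on }\{s>0\},\qquad u=0\ \text{ a.e. on }\{s<0\}.\tag{7}$$

Hypothesis (H3) implies $\Psi\ge0$. Hence (6) gives $c(T-t)\le\lambda(t)\le C$.

Consider two solutions of (3), (6), (7), corresponding to $b_1,b_2\in\mathcal B_M$. Set

$$\Lambda=\lambda_2-\lambda_1,\quad X=\ln(y_2/y_1),\quad\chi=m_2-m_1,\quad D=\Lambda-\chi=s_1-s_2,$$

and let $U=u_1-u_2$ and $\Delta=\|P_{0,2}-P_{0,1}\|_\infty$. Subtracting the equations, we obtain

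$$\begin{cases}\Lambda'=c_1\Lambda+c_2X+c_3D+O(\Delta),&\Lambda(T)=0,\\ X'=-c_4X+U+O(\Delta),&X(0)=0.\end{cases}\tag{8}$$

The functions $c_i(t)$ are bounded, $c_1,c_3\ge0$, and $c_2\ge c(T-t)$. By (7), $UD\ge0$ a.e.

**Lemma 1.** *System (3), (6), (7) has exactly one solution, so the optimal effort is unique. The map $b\mapsto(y,\lambda)$ is continuous from the positive functions in $C([0,a_\dagger])$ to $C([0,T])\times C^1([0,T])$.*

*Proof.* Existence follows from that of an optimal control. If $b_1=b_2$, then $D=\Lambda$ and

$$(\Lambda X)'=(c_1+c_3-c_4)\Lambda X+c_2X^2+U\Lambda.$$

The last two terms are nonnegative and $\Lambda X$ vanishes at $0$ and $T$. Therefore $X=0$, whence $u_1=u_2$ and $\Lambda=0$.

If $b_n\to b$, then along a subsequence $u_n$ converges weakly and $y_n,\lambda_n,\lambda_n'$ converge uniformly. The limit solves the system, so uniqueness gives continuity. ■

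Now let $b$ be given by (4), and write $\hat W(t)=W(a_*-t)$. By (5) and (6), $s'-\delta J\hat W$ is Lipschitz continuous on $[0,T_*]$, and

$$(s'-\delta J\hat W)'=\lambda P\Psi_P\,u-F+L\mathbf 1_{\{s>0\}}s'\quad\text{a.e.},\tag{9}$$

where

$$F=J\bar b'(a_*-t)-(\mathcal Rb)'+\lambda'\Psi+\lambda\Psi_t+\lambda P\Psi_P\,(P_0'/P_0-\Phi).$$

The right-hand side of (9) is bounded uniformly on $\mathcal B_M$, and $F\in C([0,T_*])$ depends continuously on $b$.

## 3. Finiteness of the Number of Switchings

A zero of $s$ is called *simple* if $s'\neq0$ there.

**Theorem 1.** *Assume (H1)–(H3), (H5) and (4), with any $\delta>0$. Almost surely on $\{\min b>0\}$, all zeros of $s$ in $[0,T]\cap[0,a_*)$ are simple. Consequently, on every interval $[0,T']$ with $T'\le T$ and $T'<a_*$, the optimal effort takes only the values $0$ and $L$ and has finitely many switchings.*

Since $s$ is not adapted to the noise, we argue pathwise. We first show that a nearly double zero cannot survive certain perturbations of the pyramid. Fix $M$ and a compact interval $I\subset(0,T_*)$. For $t_0\in I$ and $\ell>0$ put

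$$\kappa_\ell(t)=\ell\,\big[(1-|t-t_0|/\ell)^+\big]^2.$$

**Lemma 2.** *There are $C$ and $0<R<\min\{1,\operatorname{dist}(I,\{0,T_*\})\}$, independent of $t_0\in I$, with the following property. Let $0<\eta\le R$, and let $b_1,b_2\in\mathcal B_M$ satisfy*

$$J(b_2-b_1)(a)=\theta'(a_*-a),\qquad\theta=\alpha\kappa_R+\theta_1+\theta_2\in C^1(\mathbb R),$$

*where $\alpha\in\mathbb R$, the functions $\theta_1,\theta_2$ vanish outside $[t_0-R,t_0+R]$, $\theta_1$ has Lipschitz constant at most $\eta$, and $|\theta_2|\le\eta^2$.*

*(i) If $|s_i(t_0)|\le\eta^2$ for $i=1,2$, then $|\alpha|\le C\eta$.*

*(ii) If in addition $|s_i'(t_0)|\le\eta$ for $i=1,2$, then $|\theta'(t_0)|\le C\eta$.*

*Proof.* Let $k$ be one of the kernels in (2). The cohorts born before time $0$ contribute $J^{-1}\int\theta(t+a_*-a)\,\mathrm dk(a)$ to $k*(B_2-B_1)$. The atom of $\mathrm dk$ at $0$ plays no role, because $\theta(t+a_*)=0$ for $t\ge0$.

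For $k=\beta\Pi$ and $k=\Pi$ this contribution is $O(\|\theta\|_{L^1})$. Gronwall's lemma then gives $|B_2-B_1|\le C\|\theta\|_{L^1}$ on $[0,T]$. For $k=g$ the contribution is

$$\theta(t)+J^{-1}\int g'(a)\theta(t+a_*-a)\,\mathrm da.$$

Since $g$ and $g'$ have bounded variation, we conclude that $\chi=\theta+e$, where

$$\Delta+\|e\|_\infty\le C\|\theta\|_{L^1},\qquad\|e'\|_\infty\le C\|\theta\|_\infty.$$

Thus $\chi=\alpha\kappa_R+\chi_1+\theta_2$ with $\chi_1=\theta_1+e$, and

$$\Delta+\|\chi_1\|_\infty\le C(|\alpha|R^2+\eta),\qquad\|\chi_1'\|_\infty\le C(|\alpha|R+\eta).\tag{10}$$

Until $R$ is fixed, the constants do not depend on it.

Write $\rho=|t-t_0|$. Call $t$ *accessible* if $D>0$ at all points strictly between $t_0$ and $t$ whose distance from $t_0$ exceeds $\eta$. Let $E(t)=\exp\int_{t_0}^tc_4$. Since $|U|\le L$ and $UD\ge0$, at accessible points we have

$$\begin{aligned}E(t)X(t)&\ge X(t_0)-C(\eta+\Delta)&&\text{if }t\ge t_0,\\ E(t)X(t)&\le X(t_0)+C(\eta+\Delta)&&\text{if }t\le t_0.\end{aligned}\tag{11}$$

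If, on one side of $t_0$, every accessible $t$ with $\rho\ge\eta$ satisfies $D(t)>0$, then that whole side is accessible. Indeed, the nearest point with $\rho\geq\eta$ and $D\le0$ would itself be accessible.

(i) Exchanging the indices if necessary, assume $\alpha>0$, and suppose that $\eta\le\alpha R^2$. Then

$$\Lambda(t_0)=\alpha R+O(\alpha R^2),\qquad\Delta\le C\alpha R^2,\qquad\chi\ge-C\alpha R^2.$$

We take $R$ small and distinguish two cases.

If $X(t_0)\ge-\alpha R^{3/2}$, we move to the right. At accessible points, (11) gives $X\ge-C\alpha R^{3/2}$. Also $D\ge-C\eta$ there, because $D$ is Lipschitz continuous and $|D(t_0)|\le2\eta^2$. Hence $\Lambda'\ge c_1\Lambda-C\alpha R^{3/2}$.

If $X(t_0)<-\alpha R^{3/2}$, we move to the left. At accessible points, (11) gives $X<0$. Hence $\Lambda'\le(c_1+c_3)\Lambda+C\alpha R^2$.

In both cases, at the accessible points on the chosen side,

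$$\Lambda(t)\ge e^{-C\rho}\Lambda(t_0)-C\alpha R^{3/2}\rho\ge c\alpha R.\tag{12}$$

For $\rho\ge R$ we have $\chi\le C\alpha R^2$, so $D>0$. For $\eta\le\rho\le R$ we have $\kappa_R(t)\le\kappa_R(t_0)-\rho$, so (10) and (12) give

$$D(t)\ge\alpha\rho(1-CR)-4\eta^2>0,$$

because $\alpha\rho\ge\eta^2/R^2$. The chosen side is therefore entirely accessible. This gives $\Lambda(T)>0$ in the first case and $X(0)<0$ in the second, contradicting (8). We fix such a small $R$ and obtain $|\alpha|\le\eta/R^2$.

(ii) By (i), (8) and (10), the function $\tilde D=D+\theta_2=\Lambda-\alpha\kappa_R-\chi_1$ satisfies

$$\tilde D'=(c_1+c_3)\tilde D+c_2X+O(\eta),\qquad|\tilde D(t_0)|\le3\eta^2.$$

Suppose that $X(t_0)\ge K\eta$, with $K$ large. By (11), $X\ge cK\eta$ at accessible points $t\geq t_0$. Since $\int_{t_0}^tc_2\ge c\rho$, it follows that

$$D(t)\ge(cK-C)\eta\rho>0$$

at those with $\rho\ge\eta$. So $T$ is accessible, and for large $K$ this contradicts $D(T)=-\chi(T)=O(\eta)$.

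Exchanging the indices, we conclude that $|X(t_0)|\le C\eta$. As $\Lambda(t_0)=O(\eta)$, (8) gives $\Lambda'(t_0)=O(\eta)$. Finally, $\theta'=\Lambda'-D'-e'=O(\eta)$ at $t_0$. ■

**Lemma 3.** *Let $\delta_0>0$. For all $t_0\in I$, $0<\delta\le\delta_0$ and all sufficiently small $r$,*

$$\mathbb P\big(b\in\mathcal B_M\text{ and each of }s,s'\text{ has a zero in }[t_0,t_0+\delta^2r]\big)\le Cr^{9/8}.$$

*Neither $C$ nor the range of $r$ depends on $t_0$ or $\delta$.*

*Proof.* Put $\Gamma=\ln(1/r)$. Outside an event of probability $O(r^2)$, the oscillation of $\hat W$ on the interval is at most $\Gamma\delta r^{1/2}$. By (9), the event in the statement then implies

$$b\in\mathcal B_M,\qquad|s(t_0)|\le C\Gamma\delta^4r^{3/2},\qquad|s'(t_0)|\le C\Gamma\delta^2r^{1/2}.\tag{13}$$

For $j=0,\dots,6$ define

$$r_j=r^{(2/3)^j},\qquad\ell_j=\delta^2r_j,\qquad\vartheta_j=\kappa_R-\kappa_{\ell_j},\qquad\omega_j=(t-t_0)\kappa_{\ell_j}/\ell_j.$$

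The derivatives $\vartheta_j',\omega_j'$ are Lipschitz continuous and bounded by an absolute constant, with $\vartheta_j'(t_0)=0$ and $\omega_j'(t_0)=1$.

As $r\to0$, the ratios $\ell_{j-1}/\ell_j$ and $\ell_6/R$ tend to zero uniformly. Hence the $L^2$ Gram matrix of the fourteen functions $\sqrt{\ell_j}\,\vartheta_j''$, $\sqrt{\ell_j}\,\omega_j''$ tends to a fixed positive diagonal matrix. Orthogonal projection in the Cameron–Martin space gives

$$\hat W=\sum_{j=0}^6\sqrt{\ell_j}\,\big(\xi_j\vartheta_j'+\tilde\xi_j\omega_j'\big)+W^\perp.$$

Here $(\xi,\tilde\xi)$ is a centred Gaussian vector independent of $W^\perp$, and its covariance is the inverse of the Gram matrix. Its density is at most $C$, and it lies in $[-\Gamma,\Gamma]^{14}$ with probability $1-O(r^2)$.

Fix $W^\perp$, and let $\mathcal A$ be the compact set of points of this cube for which (13) holds. Take two points of $\mathcal A$ whose coordinates of index greater than $j$ agree, and let $x_i,\tilde x_i$ be the differences of their coordinates. The corresponding pyramids are related as in Lemma 2, with

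$$\theta=J\delta^2\sum_{i\le j}r_i^{1/2}(x_i\vartheta_i+\tilde x_i\omega_i).$$

Let $\theta_1$ be the sum over $i<j$, and put

$$\alpha=J\delta^2r_j^{1/2}x_j,\qquad\theta_2=J\delta^2r_j^{1/2}(\tilde x_j\omega_j-x_j\kappa_{\ell_j}).$$

Since $r_{j-1}^{1/2}=r_j^{3/4}$ for $j\geq1$, we have $|\theta_1'|\le C\Gamma\delta^2r_j^{3/4}$ and $|\theta_2|\le C\Gamma\delta^4r_j^{3/2}$. Thus Lemma 2(i) applies with $\eta=C\Gamma\delta^2r_j^{3/4}$, and so does Lemma 2(ii) when $j\ge1$. We obtain

$$|x_j|\le C\Gamma r_j^{1/4}\quad(j\ge0),\qquad|\tilde x_j|\le C\Gamma r_j^{1/4}\quad(j\ge1).$$

Apply Fubini's theorem successively to the projections of $\mathcal A$ on the coordinates of index at least $j$. Its Lebesgue measure is at most

$$C\Gamma^{14}r^{1/4}\prod_{j=1}^6r_j^{1/2}=C\Gamma^{14}r^{5/4-(2/3)^6}\le Cr^{9/8}.$$

Integration with respect to $W^\perp$ completes the proof. ■

*Proof of Theorem 1.* Cover $I$ by $O(1/r)$ intervals of length $\delta^2r$ and let $r\to0$. By Lemma 3, almost surely on $\{b\in\mathcal B_M\}$ all zeros in $I$ are simple. Countably many choices of $M$ and $I$ settle the interval $(0,T_*)$. Also $s(T)=m(T)>0$.

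A double zero at $0$ would imply $m'(0)=m(0)\Psi(0,P_0(0))$. Now $m(0)$, $P_0(0)$ and $(\mathcal Rb)(0)$ are integrals of $b$ against bounded functions, whereas $m'(0)$ also contains the term $Jb(a_*)$. So the conditional law of $m'(0)$ given $(m(0),P_0(0))$ is a nondegenerate Gaussian law, and this event has probability zero.

A $C^1$ function with only simple zeros has finitely many of them on a compact interval. The assertion about the effort follows from (7). ■

## 4. A Limit Problem

Let $Z$ be a two-sided standard Brownian motion and let $k_1,k_2>0$. By a *solution* on an interval we mean a function $S\in C^1$ such that $S'-Z$ is Lipschitz continuous and, almost everywhere,

$$(S'-Z)'\in[-k_2,k_1],\qquad(S'-Z)'=\begin{cases}k_1&\text{if }S>0,\\-k_2&\text{if }S<0.\end{cases}\tag{14}$$

A solution on an unbounded interval is *tame* if $S'(\tau)=o(|\tau|)$ at infinity.

Consider the domain bounded by a segment and two arcs of hyperbolas,

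$$\Sigma=\Big\{x+i\xi;\ \ \xi>0,\ \ -k_2-\sqrt{k_2^2+\xi^2/3}<x<k_1+\sqrt{k_1^2+\xi^2/3}\Big\}.$$

Let $\Omega$ map $\Sigma$ conformally onto the upper half-plane, with $\Omega(0)=0$, $\Omega'(0)=1$ and $\Omega(\infty)=\infty$. Define

$$\nu(k_1,k_2)=\left(\frac1\pi\int_0^\infty\operatorname{Re}\frac{i\xi}{\Omega(i\xi)}\,\mathrm d\xi\right)^2.\tag{15}$$

By scaling, $\nu$ is homogeneous of degree two.

**Theorem 2.** *Almost surely, (14) has exactly one tame solution on $\mathbb R$, and all its zeros are simple. We have $0<\nu(k_1,k_2)<\infty$, and the number $N_n$ of zeros in $[0,n]$ satisfies*

$$\mathbb EN_n=n\,\nu(k_1,k_2),\qquad N_n/n\to\nu(k_1,k_2)\quad\text{in }L^1.$$

We shall use two observations.

(a) The difference $d$ of two solutions satisfies $|d''|\le k_1+k_2$ and $dd''\ge0$ a.e. Hence $d^+$, $d^-$ and $|d|$ are convex.

(b) Let $0<2c\le\min\{k_1,k_2\}$ and

$$\Xi(\tau)=\sup_{\tau'}\big(|Z(\tau')-Z(\tau)|-c|\tau'-\tau|\big).$$

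Then $\mathbb P(\Xi(\tau)>x)\le4e^{-2cx}$, and almost surely $\Xi$ is locally bounded and $\Xi(\tau)=o(|\tau|)$. Suppose that a solution violates one of the bounds

$$|S'(\tau)|\le\Xi(\tau),\qquad|S(\tau)|\le\Xi(\tau)^2/(2c).\tag{16}$$

Then on one side of $\tau$ it has no zeros and satisfies $|S'(\tau')|\ge c|\tau'-\tau|-\Xi(\tau)$.

To see this, change sign and reverse time so that $S(\tau),S'(\tau)\ge0$. As long as $S>0$ to the right of $\tau$, we have $S'(\tau')\ge S'(\tau)-\Xi(\tau)+c(\tau'-\tau)$. Integration shows that $S$ cannot reach zero. This argument uses only that $(S'-Z)'\operatorname{sgn}S\ge2c$ where $S\ne0$.

**Lemma 4.** *Almost surely there is a unique tame solution on $\mathbb R$. For all $\tau,\sigma$ there is also a unique tame solution on $[\tau,\infty)$ with $S(\tau)=\sigma$. Its initial slope $\psi_\tau^+(\sigma)$ is nonincreasing in $\sigma$, and*

$$|\psi_\tau^+(\sigma)-\psi_\tau^+(\sigma')|^2\le2(k_1+k_2)|\sigma-\sigma'|.\tag{17}$$

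*Proof.* On a bounded interval, the Dirichlet problem for (14) is solved by minimizing the strictly convex functional

$$\int\big[\tfrac12(S'-Z)^2+k_1S^++k_2S^-\big]\,\mathrm d\tau.$$

The solutions on $[-n,n]$ with zero boundary values satisfy (16) at interior points. A subsequence therefore converges in $C^1_{\rm loc}$ to a tame solution $S^*$.

Next solve the problem on $[\tau,n]$ with boundary values $\sigma$ and $S^*(n)$. By (a), the difference from $S^*$ and its first two derivatives are bounded independently of large $n$. A limit is a tame solution on $[\tau,\infty)$.

A tame solution has zeros arbitrarily far out in each unbounded direction, since otherwise $S'$ would grow linearly. By (16) and the Borel–Cantelli lemma, it is $O(\ln^2|n|)$ at large integers $n$. For the difference $d$ of two tame solutions, the convex function $|d|$ is thus nonincreasing on $[\tau,\infty)$, and constant in the case of $\mathbb R$. A nonzero constant is impossible: both solutions have zeros, so they would have opposite signs on some interval, where $d''\ne0$.

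This proves uniqueness and monotonicity. If $d(\tau)>0$, then for all $\rho>0$

$$0\le d(\tau+\rho)\le d(\tau)+d'(\tau)\rho+(k_1+k_2)\rho^2/2.$$

Minimizing over $\rho$, as in the Landau–Glaeser inequality, gives (17). ■

Write $\psi^+=\psi_0^+$, and let $\psi^-(\sigma)$ be the slope at $0$ of the tame solution on $(-\infty,0]$ with $S(0)=\sigma$. By uniqueness, $\psi_\tau^+$ depends only on the increments of $Z$ after $\tau$. Thus $\psi^+$ and $\psi^-$ are independent, and time reversal shows that $\psi^-$ has the law of $-\psi^+$.

Two half-line solutions with equal values and slopes at $0$ form a solution on $\mathbb R$. Hence, for the tame solution on $\mathbb R$,

$$S(0)\text{ is the unique root of }\psi^+=\psi^-,\qquad S'(0)=\psi^\pm(S(0)).\tag{18}$$

Put $V^\pm=\psi^\pm(0)$ and $G(\sigma,v)=\mathbb P(\psi^+(\sigma)>v)$.

**Lemma 5.** *In the sense of distributions,*

$$vG_\sigma+k_1G_v+\tfrac12G_{vv}=0\qquad\text{for }\sigma>0.\tag{19}$$

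*Moreover, $\mathbb Ee^{i\xi V^+}=i\xi/\Omega(i\xi)$ for $\xi>0$. The variable $V^+$ has a continuous density $f$ vanishing at infinity, and $f(0)^2=\nu(k_1,k_2)$.*

*Proof.* For $\sigma>0$, the function

$$Y(\tau)=\sigma+v\tau+k_1\tau^2/2+\int_0^\tau Z$$

is a solution on $[0,r]$ outside an event of probability $o(r)$, locally uniformly in $(\sigma,v)$. Compare it with the tame solution starting at $\sigma$. By (a) and the monotonicity of $\psi_r^+$, the number $Y'(r)-\psi_r^+(Y(r))$ has the sign of $v-\psi^+(\sigma)$ whenever the latter is nonzero. By independence,

$$G(\sigma,v)=\mathbb E\,G\big(Y(r),Y'(r)\big)+o(r)\quad\text{for a.e. }(\sigma,v).$$

Multiply by a test function, transfer the shift to it, divide by $r$ and let $r\to0$. This gives (19).

Tameness forces $V^+\le\sup_{\tau\ge0}(-Z(\tau)-k_1\tau)$. Hence $G(\sigma,v)\le\min\{1,e^{-2k_1v}\}$ for $\sigma\ge0$. Similarly, $\mathbb P(V^+<-v)\le e^{-2k_2v}$. On the line $\operatorname{Re}z=k_1$, the transform

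$$\hat G(\sigma,z)=\int_{\mathbb R}e^{zv}G(\sigma,v)\,\mathrm dv=z^{-1}\mathbb Ee^{z\psi^+(\sigma)}$$

is therefore bounded and continuous for $\sigma\ge0$. It satisfies $\hat G_{\sigma z}+(z^2/2-k_1z)\hat G=0$.

The polynomial

$$\zeta(z)=(z-k_1)^3/6-k_1^2(z-k_1)/2$$

maps this line diffeomorphically onto the imaginary axis and turns the equation into $\hat G_{\sigma\zeta}+\hat G=0$.

Write $\hat G=\int_{\mathbb R}e^{q\zeta}\Theta(\sigma,q)\,\mathrm dq$, where $\Theta(\sigma,\cdot)$ is a bounded family of tempered distributions. Then $q\Theta_\sigma+\Theta=0$. For $\varphi\in C_c^\infty(-\infty,0)$ it follows that

$$\langle\Theta(0,\cdot),\varphi\rangle=\langle\Theta(\sigma,\cdot),e^{\sigma/q}\varphi\rangle\to0\quad\text{as }\sigma\to\infty.$$

So $\hat G(0,\cdot)$ is a bounded continuous function with spectrum in $[0,\infty)$. Such a function extends continuously to a bounded holomorphic function on $\operatorname{Re}\zeta<0$ (Garnett, 1981). By conjugation symmetry, the extension is real on the negative axis.

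For $z=k_1+x+i\xi$ we have

$$6\operatorname{Re}\zeta=x(x^2-3\xi^2-3k_1^2),\qquad6\operatorname{Im}\zeta=\xi(3x^2-\xi^2-3k_1^2).$$

Thus $\operatorname{Re}\zeta<0$ on $\overline\Sigma\cap\{\operatorname{Re}z>k_1\}$, and $\zeta$ is real on the right-hand hyperbola. By Morera's theorem, $H(z)=z^{-1}\mathbb Ee^{zV^+}$ continues analytically and boundedly across $\operatorname{Re}z=k_1$ up to that hyperbola, where it is real. Changing the signs of $S$ and $Z$ and exchanging $k_1,k_2$ gives the same conclusion on the left.

The poles of $H$ and $1/\Omega$ at $0$ cancel. Hence $H-1/\Omega$ is bounded and holomorphic in $\Sigma$ and real on its boundary, so it is constant. It tends to zero along the imaginary axis, and therefore $H=1/\Omega$.

A large circle $|z|=\rho$ meets $\Sigma$ in an arc of angle $\phi(\rho)=\pi/3+O(1/\rho)$. The distortion theorem (Ahlfors, 1973) gives, for a fixed large $\rho_0$ and all large $|z|$,

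$$\ln|\Omega(z)|\ge\pi\int_{\rho_0}^{|z|}\frac{\mathrm d\rho}{\rho\,\phi(\rho)}-C\ge3\ln|z|-C.$$

The characteristic function of $V^+$ is thus $O(\xi^{-2})$, and Fourier inversion proves the remaining assertions. ■

*Proof of Theorem 2.* By uniqueness, $S$ is a shift-equivariant function of the increments of $Z$. It is therefore stationary and ergodic. By (18), $\mathbb P(S(0)=0)=\mathbb P(V^+=V^-)=0$.

Let $\Gamma=\ln(1/r)$. Outside an event of probability $O(r^2)$, a double zero in $[0,r]$ implies $|S(0)|\le C\Gamma r^{3/2}$ and $|S'(0)|\le C\Gamma r^{1/2}$. By (17) and (18), it then implies

$$|V^+|\le C\Gamma r^{1/2},\qquad|V^+-V^-|\le C\Gamma r^{3/4}.$$

Since $V^\pm$ are independent and have bounded densities, this has probability $o(r)$. So almost surely all zeros are simple.

Take $\varphi\in C_c^\infty(0,\infty)$ and put $\varphi_1(v)=v\varphi(v)$. By a change of variables,

$$\frac1h\int_0^1\mathbf 1_{\{0<S<h\}}\varphi_1(S')\,\mathrm d\tau=\frac1h\int_0^h\ \sum_{\tau\in[0,1]:\,S(\tau)=\sigma}\varphi(S'(\tau))\,\mathrm d\sigma.$$

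Between two points contributing to the sum, $S'$ vanishes. Their number is thus at most $1+C\|S'\|^3_{C^{1/3}([0,1])}$, which is integrable. Dominated convergence and stationarity give the Kac-type formula

$$\mathbb E\sum_{\tau\in[0,1]:\,S(\tau)=0}\varphi(S'(\tau))=\lim_{h\to0^+}\frac1h\,\mathbb E\big[\varphi_1(S'(0));\ 0<S(0)<h\big].\tag{20}$$

By (18), the last event is $\{V^-<V^+,\ \psi^+(h)<\psi^-(h)\}$. Up to a null set it is the disjoint union of

$$\mathcal E_1=\{V^-<V^+<\psi^-(h)\},\qquad\mathcal E_2=\{\psi^+(h)<\psi^-(h)<V^+\}.$$

For $v>0$, (19) is a forward parabolic equation in the time $-\sigma$. By interior regularity, $G$ is smooth on $[0,\infty)\times(0,\infty)$, including the final time $\sigma=0$. In particular, $f$ is smooth on $(0,\infty)$ and $vG_\sigma(0,v)=k_1f+f'/2$ there. Let $f_-(v)=f(-v)$ be the density of $V^-$. Conditioning on $\psi^-$, we find

$$\frac1h\,\mathbb E\big[\varphi_1(\psi^-(h));\mathcal E_2\big]\to-\int\varphi f_-\big(k_1f+\tfrac12f'\big)\,\mathrm dv.\tag{21}$$

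The function $G^-(\sigma,v)=\mathbb P(\psi^-(\sigma)>v)$ equals $1-G(\sigma,-v)$ a.e., so $vG^-_\sigma+k_1G^-_v-\frac12G^-_{vv}=0$. It is continuous in $\sigma\geq0$ with values in $L^1_{\rm loc}$. Using the test function $\varphi f$, we get

$$\begin{aligned}\frac1h\,\mathbb E\big[\varphi_1(V^+);\mathcal E_1\big]&=\int v\varphi f\,\frac{G^-(h,v)-G^-(0,v)}h\,\mathrm dv\\&\to\int f_-\big(k_1\varphi f+\tfrac12(\varphi f)'\big)\,\mathrm dv.\end{aligned}\tag{22}$$

On both events, $S'(0)$ is within $C\sqrt h$ of $V^+$ and of $\psi^-(h)$. Replacing these arguments of $\varphi_1$ by $S'(0)$ changes the left-hand sides by $O(\sqrt h)$. This follows from (21) and (22) applied to a nonnegative cutoff with a slightly larger support. Adding the two limits, we see that (20) equals

$$\frac12\int_0^\infty\varphi'(v)f(v)f(-v)\,\mathrm dv.$$

Let $\varphi$ increase to $\mathbf 1_{(0,\infty)}$ through functions that rise on $[1/n,2/n]$ and fall on $[n,n+1]$. The mean number of upcrossings per unit time is then $f(0)^2/2$. Upcrossings and downcrossings alternate, so $\mathbb EN_1=f(0)^2=\nu(k_1,k_2)$. This is positive because $S$ has zeros. The ergodic theorem completes the proof. ■

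## 5. The Number of Seasons for (P)

A bar denotes the quantities corresponding to $b=\bar b$.

**Theorem 3.** *Assume (H1)–(H3), (H5) and (4). Let $I=[t_1,t_2]\subset(0,T_*)$ be an interval on which $\bar u$ is bounded away from $0$ and $L$, and let $N_\delta$ be the number of switchings of the optimal effort in $I$. Then, in probability,*

$$\lim_{\delta\to0^+}\delta^2N_\delta=\int_{t_1}^{t_2}\left(\frac{\bar m(t)\bar P(t)\Psi_P(t,\bar P(t))}{w_*\Pi(a_*)}\right)^2\nu\big(L-\bar u(t),\bar u(t)\big)\,\mathrm dt.\tag{23}$$

*Proof.* Choose $M$ with $1/M<\bar b<M$. Then $\mathbb P(b\in\mathcal B_M)\to1$, and we may set all counts equal to zero outside this event. By Theorem 1, the switchings are the zeros of $s$.

Put $A=\bar m\bar P\Psi_P(t,\bar P)$. On $I$ we have $\bar s=0$, so (9) shows that $\bar u=\bar F/A$ is continuous there. For each path of $W$, Lemma 1 and (9) give, uniformly on $I$ as $\delta\to0$,

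$$s'=o(1),\qquad(s'-\delta J\hat W)'=A(u-\bar u)+o(1).\tag{24}$$

Fix $t\in(t_1,t_2)$ and rescale:

$$S_\delta(\tau)=\frac{s(t+\delta^2\tau)}{|J|\delta^4},\qquad Z_\delta(\tau)=\operatorname{sgn}(J)\,\frac{\hat W(t+\delta^2\tau)-\hat W(t)}\delta.$$

The process $Z_\delta$ is a standard Brownian motion, which we extend independently to the whole line. By (7) and (24), $(S_\delta,Z_\delta)$ satisfies (14) up to a locally uniform error $o(1)$, with

$$k_1=A(t)\big(L-\bar u(t)\big)/|J|,\qquad k_2=A(t)\bar u(t)/|J|.$$

Write $\nu_t=\nu(k_1,k_2)$. By homogeneity, this is the integrand in (23).

With probability tending to one, observation (b) applies on the whole rescaled interval, with a fixed small $c$. If (16) failed at a given $\tau$, then $|S_\delta'|$ would be at least $c'\delta^{-2}-\Xi(\tau)$ at one end of that interval, for some $c'>0$. By (24), this has probability tending to zero.

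Hence $(S_\delta,Z_\delta)$ is tight in $C^1_{\rm loc}\times C_{\rm loc}$. Every limit in law solves (14) and satisfies $\mathbb P(|S'(\tau)|>x)\le4e^{-2cx}$ for all $\tau$. The Borel–Cantelli lemma at the integers and the Lipschitz continuity of $S'-Z$ show that it is tame. So it is the process of Theorem 2.

Let $N_\delta(t,n)$ count the zeros of $s$ in $[t,t+n\delta^2]$. Almost surely the limit process has only simple zeros, and none at $0$ or $n$. Therefore

$$N_\delta(t,n)\to N_n\quad\text{in law}.\tag{25}$$

We next prove uniform integrability. For small $r$, let $N^r$ be the number of gaps of length at most $r\delta^2$ between consecutive zeros in the window. A gap with length in $(2^{-i-1}r\delta^2,2^{-i}r\delta^2]$ lies in one of $O(n2^i/r)$ fixed intervals of length $2^{1-i}r\delta^2$. Each of these contains at most four such gaps. Rolle's theorem and Lemma 3, applied on a neighbourhood of $I$, give

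$$\mathbb EN^r\le Cn\sum_{i\ge0}(2^{-i}r)^{1/8}\le Cnr^{1/8},$$

uniformly for $t\in I$ and small $\delta$. Since $N_\delta(t,n)\le1+n/r+N^r$, the variables in (25) are uniformly integrable and $\mathbb EN_\delta(t,n)\le Cn$. In particular, $\nu_t=\lim_{\delta\to0}\mathbb EN_\delta(t,1)$ is bounded and measurable in $t$.

Finally,

$$\Big|\delta^2N_\delta-\frac1n\int_IN_\delta(t,n)\,\mathrm dt\Big|\le\delta^2\big(N_\delta(t_1,n)+N_\delta(t_2,n)\big).$$

Dominated convergence now yields

$$\limsup_{\delta\to0^+}\ \mathbb E\Big|\delta^2N_\delta-\int_I\nu_t\,\mathrm dt\Big|\le\int_I\mathbb E\Big|\frac{N_n}n-\nu_t\Big|\,\mathrm dt,$$

where the law of $N_n$ depends on $t$ through $k_1,k_2$. The last integrand is at most $2\nu_t$ and tends to zero as $n\to\infty$, by Theorem 2. ■

**Remark 1.** Intervals as in Theorem 3 occur in the simplest case. Let $\Phi=P$, let $\int_0^{a_\dagger}\beta\Pi e^{-\alpha_0a}\,\mathrm da=1$ with $0<\alpha_0<2L$, and take $\bar b$ proportional to $e^{-\alpha_0a}$ with $\bar P(0)=\alpha_0/2$. Then $u=P=\alpha_0/2$ and $\lambda=m$ satisfy the differential equations in (3) and (6).

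After a switch to $u=L$, the population decreases, and $q=s/m$ obeys $q'=(\alpha_0-2P)(1-q)+Lq$. So $q$ becomes positive and reaches $1$ after a finite time $\tau_L$. By Lemma 1, if $T>\tau_L$ then $\bar u=\alpha_0/2$ on $[0,T-\tau_L]$.

**Remark 2.** The price step is essential. If $w_*=0$, then (24) reads $s''=A(u-\bar u)+o(1)$, so $s''\operatorname{sgn}s\ge c$ where $s\ne0$. If $s(t)\neq0$ at an interior point of $I$, then $|s'|\ge c\operatorname{dist}(t,\partial I)$ at one end of $I$. Since $s'=o(1)$, on any compact subinterval of $(t_1,t_2)$ we have $s=0$ for small $\delta$, and the singular arc persists.

The same argument applies to arcs in $(a_*,T)$ when $w_*\neq0$. There the first term of (5) is replaced by $JB(t-a_*)$, which depends continuously on $b$ in the $C^1$ norm. So the restriction to times before $a_*$ cannot be removed either.

## 6. Conclusion

Under our hypotheses, a price step and a Brownian age pyramid make the exact optimal effort alternate between open and closed seasons until the youngest initial cohort reaches the step. The seasons are locally finite in number before that moment, although the optimal effort anticipates a nowhere differentiable signal. We make no claim about their accumulation at $t=a_*$ itself.

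On the singular arcs covered by Theorem 3, an open season and the following closed one together last about $2\delta^2/\nu_t$ on average. This length plays the role of the mesh size in the fractional step scheme, but it is determined by the population and the price.
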